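# Self-consistent bridge matching converges for every prior only on Schrödinger channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistent training learns a clean distribution from corrupted samples alone. It restores the observations with the current model, corrupts the restorations again, and fits a new flow or bridge to the resulting pairs. Existing convergence guarantees assume that this loop is a contraction. We determine when the Brownian bridge version converges for every prior, for a class of channels that includes nonlinear measurements with Gaussian noise. It does so, in all product dimensions, if and only if the channel makes the training coupling a Schrödinger bridge, in which case the loop is the EM algorithm. For every other channel in the class, there is a smooth clean density that the loop fails to recover from a generic initialization, at any step size. For Gaussian denoising, exactly one bridge noise level is therefore always safe. We also show that the deterministic version can erase a mode of a planar distribution at a geometric rate. The proof compares the Markovian drift with the augmented drift, which remembers the initial point.

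## 1 Introduction

In many applications of generative modeling, clean data are never observed. One has samples from $\mu=\nu^\star K$, where $\nu^\star$ is the clean distribution and $K$ is a corruption channel that can be simulated. The classical approach is the EM algorithm, which alternates between posterior sampling and refitting the prior. It has recently been implemented with diffusion models (Rozet et al., 2024; Hosseintabar et al., 2025).

Inverse flow matching (Zhang & Zhou, 2025) and self-consistent stochastic interpolants (Modi et al., 2026) do away with posterior sampling. Given a current estimate $\nu$, they learn a Markovian transport from $\nu K$ back to $\nu$ and apply it to the observations. Such a transport has the right marginals, so $\nu^\star$ is a fixed point. Both works give conditions under which self-consistency identifies $\nu^\star$. Convergence is less well understood. Modi et al. (2026) prove it under contraction hypotheses, which they verify in a Gaussian model and note are not easy to check in general. Whether the loop recovers a general prior has remained open even for additive white Gaussian noise.

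This leads to our question: *for which channels is a transport with the right marginals an adequate substitute for the posterior?* Our starting point is the work of De Bortoli et al. (2023). They show that Markovian bridge matching preserves a coupling only when it is a Schrödinger bridge, whereas a drift augmented with the initial point preserves every coupling. Losing the coupling need not harm self-consistent training, whose target is only a marginal. We prove that it always does for some prior. If the augmented drift depends on the initial point at all, then on enough independent copies of the channel some smooth clean distribution is unstable, and generic initializations do not converge to it.

Section 2 defines the iteration. Section 3 states the characterization and outlines its proof, and Section 4 gives the link with EM and two repairs. Earlier work is reviewed in Section 5. Section 6 treats Gaussian channels and the deterministic iteration, and Section 7 discusses limitations. Complete proofs are in the appendix.

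**Notation.** Kernels act on measures from the right, and measures are identified with their densities when these exist. We write $\varphi_N$ for the centered Gaussian density with covariance $N$, and $\varphi_s=\varphi_{sI}$. For a closed ball $\Omega$, $\mathcal P(\Omega)$ is the set of probability measures on $\Omega$ with the weak topology. The set $\mathcal D(\Omega)$ consists of the continuous, strictly positive probability densities on $\Omega$, with the uniform norm. It is a Baire space. For a kernel $k$ and a finite list of points $S$, $k[S]$ is the matrix $(k(x,z))_{x,z\in S}$.

## 2 Background

**Bridge matching and its augmentation.** Let $K(x,y)$ be a transition density on $\mathbb R^d$ and fix a noise level $\varepsilon>0$. Draw $Z_0\sim\nu$ and $Z_1\sim K(Z_0,\cdot)$, and join them by a Brownian bridge with variance parameter $\varepsilon$. Conditionally on $Z_0=x$, this process is a Doob $h$-transform of Brownian motion. Its density $q_t$ and its *augmented drift* $\beta_t$ are given by

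$$
h_t(x,z)=\int\varphi_{\varepsilon(1-t)}(y-z)\frac{K(x,y)}{\varphi_\varepsilon(y-x)}\,dy,
$$

$$
q_t(x,z)=\varphi_{\varepsilon t}(z-x)h_t(x,z),\qquad \beta_t(x,z)=\varepsilon\nabla_z\log h_t(x,z).
\tag{1}
$$

This is the representation used by De Bortoli et al. (2023). Ordinary bridge matching averages out the initial point and learns the *Markovian projection*

$$
dZ_t=b^\nu_t(Z_t)\,dt+\sqrt\varepsilon\,dB_t,\qquad
b^\nu_t(z)=\frac{\int\beta_t(x,z)q_t(x,z)\,\nu(dx)}{\int q_t(x,z)\,\nu(dx)}.
\tag{2}
$$

Started from $\nu$, equation (2) has a weak solution with the same one-time marginals as the bridge process (Gyöngy, 1986; Brunick & Shreve, 2013). Under our assumptions the solution is unique in law from every starting point. We denote its transition kernel from time $0$ to time $1$ by $M_\nu$. The *restoration kernel* $R_\nu$ is its time reversal:

$$
\nu(dz)\,M_\nu(z,dy)=(\nu K)(dy)\,R_\nu(y,dz).
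\tag{3}
$$

In practice $R_\nu$ is obtained by regressing the backward drift (Shi et al., 2023).

**Self-consistent training.** Given $\mu=\nu^\star K$ and a step size $\eta\in(0,1]$, one round has three steps.

1. Fit $R_{\nu_j}$ by bridge matching on pairs $X\sim\nu_j$, $Y\sim K(X,\cdot)$.
2. Restore the observations with $R_{\nu_j}$.
3. Replace a fraction $\eta$ of the current clean samples by the restorations.

With exact regression at the population level, this is

$$
\nu_{j+1}=\Psi(\nu_j),\qquad \Psi(\nu)=(1-\eta)\nu+\eta\,\mu R_\nu=\nu-\eta(\nu K-\mu)R_\nu .
\tag{4}
$$

For $\eta=1$, it is the scheme of Modi et al. (2026) with interpolant $(1-t)X+tY+\sqrt{\varepsilon t(1-t)}\,\xi$ and diffusion coefficient $\varepsilon/2$ in their convention. Here $\xi$ is standard Gaussian. For $\varepsilon=0$, we let $R_\nu$ be the backward flow matching map. Then (4) is their ODE scheme, and the exact-regression form of inverse flow matching.

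**Schrödinger channels.** We call $K$ a *Schrödinger channel* at level $\varepsilon$ if

$$
K(x,y)=f_0(x)\,f_1(y)\,e^{\langle x,y\rangle/\varepsilon}
\tag{5}
$$

for some positive functions $f_0,f_1$. Every training coupling $\nu(dx)K(x,y)\,dy$ then has the product form that characterizes static Schrödinger bridges for the reference $\sqrt\varepsilon B$ (Léonard, 2014).

## 3 Convergence of self-consistent bridge matching

We consider channels whose densities are log-Lipschitz perturbations of a Gaussian.

**A1.** The map $x\mapsto K(x,\cdot)$ is injective, and $K(x,y)=\varphi_N(y)e^{g(x,y)}$ with $N$ positive definite and $g\in C^2$. For each bounded set of inputs $x$ there is a constant $C$ such that, for all $y$,

$$
|\nabla_yg(x,y)|\le C,\qquad |\nabla_xg(x,y)|+|\nabla_x^2g(x,y)|\le Ce^{C|y|}.
$$

This covers $Y=F(X)+N^{1/2}\xi$ for every injective $C^2$ map $F$. It also covers random masking followed by Gaussian noise.

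A signal in $\mathbb R^{nd}$ is corrupted by applying $K$ independently to its $n$ blocks, as with the pixels or patches of an image. The blocks of the signal may be dependent. We also write $K$ for the product channel, which inherits A1 and, when it holds, (5).

**The characterization.** Our main result is the following dichotomy.

**Proposition 1.** *Assume A1 and let $\varepsilon>0$.*

*(a) Suppose that $K$ is a Schrödinger channel. For every $n$, every closed ball $\Omega\subset\mathbb R^{nd}$, every $\eta\in(0,1]$ and all $\nu^\star,\nu_0\in\mathcal P(\Omega)$ with $\mathrm{KL}(\nu^\star|\nu_0)<\infty$, the iterates (4) converge weakly to $\nu^\star$.*

*(b) Suppose that $K$ is not a Schrödinger channel. Then there are an integer $n$, a closed ball $\Omega\subset\mathbb R^{nd}$ and a $C^\infty$ density $\nu^\star\in\mathcal D(\Omega)$ with the following property. For every $\eta\in(0,1]$, there is a dense $G_\delta$ set of initializations in $\mathcal D(\Omega)$ from which the iterates (4) do not converge weakly to $\nu^\star$.*

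In part (b), the failing initializations have the correct support, and their density ratio to $\nu^\star$ can be uniformly as close to one as we wish. The channel may be injective on probability measures, as it is for Gaussian denoising.

Part (a) reduces to a classical argument, given in Section 4. The new content is part (b), which we prove in two stages.

**An unstable direction.** Define

$$
k_\nu(x,z)=\int \frac{K(x,y)}{(\nu K)(y)}\,M_\nu(z,dy).
\tag{6}
$$

If $\nu=\sum_iw_i\delta_{x_i}$, then $L_{ij}=k_\nu(x_i,x_j)w_j$ is the probability that $x_i$ is corrupted and then restored to $x_j$. By (4), for a truth supported on the same atoms, one round multiplies the error in the weights by $I-\eta L$.

When the coupling is preserved, $k_\nu$ is a Gram kernel on these atoms, so $L$ has nonnegative eigenvalues. For the converse, it suffices to look at determinants.

**Proposition 2.** *Assume A1 and let $\varepsilon>0$. Suppose that $\det k_\nu[\operatorname{supp}\nu]\ge0$ for every $n$ and every finitely supported prior $\nu$ on $\mathbb R^{nd}$. Then $K$ is a Schrödinger channel.*

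*Outline of the proof.* Using product priors and atoms of vanishing mass, we first show that the mixed Hessian

$$
m_\nu(x)=\big(\partial_{x_i}\partial_{z_j}\log k_\nu(x,z)\big)_{ij}\Big|_{z=x}
$$

is symmetric whenever $k_\nu[\operatorname{supp}\nu]$ is invertible.

We then use the prior to probe the augmented drift. At small times, the Markovian drift at $z$ is close to $\beta_0(a,z)$, where $a$ is the nearest atom. Adding a closer atom $c$ of mass $e^{-r}$ changes this drift to $\beta_0(c,z)$ for a time of order $1/r$. Symmetry must survive every such perturbation, which forces

$$
m_\nu(x)\big(\beta_0(c,x)-\beta_0(c',x)\big)=\theta(c-c')
$$

for one universal constant $\theta$. The same perturbation rules out $\theta\ne0$. Injectivity then implies that the augmented drift ignores the initial point, which gives (5). Appendix B contains the full proof. ∎

**From instability to failure of convergence.** An unstable direction does not by itself prevent convergence, since an orbit may leave and later return. The next proposition rules this out for generic orbits. It is proved in Appendix C.

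**Proposition 3.** *Assume A1 and let $\varepsilon>0$. If a finitely supported prior $\nu^\circ$ on $\mathbb R^{nd}$ satisfies $\det k_{\nu^\circ}[\operatorname{supp}\nu^\circ]<0$, then the conclusion of Proposition 1(b) holds on every closed ball containing its support.*

Propositions 2 and 3 together prove Proposition 1(b).

## 4 Self-consistent matching and the EM algorithm

**The augmented iteration.** Restoration starts from the observation. Augmenting the backward drift with this starting point preserves the training coupling (De Bortoli et al., 2023). The restoration kernel is then the posterior, and (4) becomes

$$
\nu_{j+1}(dx)=\nu_j(dx)\Big(1-\eta+\eta\int K(x,y)\frac{\mu(y)}{(\nu_jK)(y)}\,dy\Big).
\tag{7}
$$

This is damped EM. Modi et al. (2026) already identify EM with the conditional version of their scheme.

We recall the standard convergence argument (Csiszár & Tusnády, 1984; Aubin-Frankowski et al., 2022). Two applications of Jensen's inequality give

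$$
\mathrm{KL}(\nu^\star|\nu_{j+1})\le \mathrm{KL}(\nu^\star|\nu_j)-\eta\,\mathrm{KL}(\mu|\nu_jK).
$$

If $\mathrm{KL}(\nu^\star|\nu_0)<\infty$, it follows that $\nu_jK\to\mu$ in total variation. If $K$ is also injective on $\mathcal P(\Omega)$, compactness gives $\nu_j\to\nu^\star$ weakly.

**When the two iterations coincide.** Under (5), $h_t(x,z)$ is a function of $x$ times a function of $(t,z)$. Hence $\beta_t(x,z)$ does not depend on $x$, so $M_\nu=K$ and (4) equals (7). Moreover, $\nu K$ determines the Laplace transform of $f_0\nu$, so $K$ is injective on $\mathcal P(\Omega)$. This proves Proposition 1(a).

**Two repairs.** Augmentation restores convergence for every channel that is injective on $\mathcal P(\Omega)$. Sometimes one can keep a Markovian model by transforming the observations. If $Y=HX+N^{1/2}\xi$ with $H$ invertible, then $Y'=\varepsilon H^\top N^{-1}Y$ is the output of a Schrödinger channel at level $\varepsilon$.

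## 5 Related work

**Self-consistent transports.** Zhang & Zhou (2025) introduce inverse flow matching and show that, for an identifiable channel, a vanishing loss recovers the clean distribution. The closest work to ours is Modi et al. (2026). They prove linear convergence in Wasserstein distance when the map from priors to transports has Lipschitz constant below one. They also prove a relative entropy bound for regularized models when the product of a stability constant and a condition number is small. Proposition 1 gives a necessary and sufficient condition on the channel for the exact Brownian bridge iteration. In particular, injectivity and a warm start cannot replace their additional hypotheses.

**Coupling preservation.** The augmented drift, and the fact that only Schrödinger bridges have their coupling preserved by Markovian matching, are taken from De Bortoli et al. (2023). That work concerns one projection of a given paired distribution. Iterative Markovian fitting (Peluchetti, 2023; Shi et al., 2023) repeats the projection with fixed marginals and a changing coupling. In (4), the channel is fixed and the marginals change.

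**Unmatched backprojections and unstable fixed points.** In tomography, it is known that replacing the adjoint of the forward operator by an approximation can create unstable eigenvalues (Zeng & Gullberg, 2000). In our setting the approximation is generated by the prior, and the difficulty is to show that every mismatch can be made unstable. The last step of Appendix C follows the outline of saddle-avoidance proofs (Lee et al., 2019). We use Baire category in place of Lebesgue measure, and estimates that are uniform on a weak neighborhood.

## 6 Examples

### 6.1 Gaussian channels

Let $Y=F(X)+N^{1/2}\xi$ with $F$ injective and $C^2$. Comparing the terms of $\log K$ that involve both variables shows that (5) holds exactly when

$$
F(x)=Nx/\varepsilon+\text{constant}.
$$

For denoising, $Y=X+\sigma\xi$, the only positive noise level that works for every prior in every dimension is therefore $\varepsilon=\sigma^2$. No positive noise level does so if $F$ is not affine, if $F(x)=x$ and the noise is anisotropic, or if $F$ is an invertible nonscalar blur and the noise is white.

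### 6.2 A toy example for flow matching

At $\varepsilon=0$, denoising already fails in the plane. Let $Y=X+\xi$ in $\mathbb R^2$; other noise variances follow by scaling. Set

$$
\mathsf p_\pm=(\pm4,0),\qquad \mathsf c=(0,-1),\qquad \mathsf b=(0,-2).
$$

We identify $w=(w_{\mathsf p},w_{\mathsf c},w_{\mathsf b})$ with the prior that gives mass $w_{\mathsf p}/2$ to each of $\mathsf p_\pm$ and the remaining masses to $\mathsf c$ and $\mathsf b$.

**Proposition 4.** *Let $\varepsilon=0$. There are absolute constants $c_0,\vartheta>0$ such that the following holds for $\nu^\star=(\frac12,c_0,\frac12-c_0)$. For every $\delta\in(0,c_0)$ and $\eta\in(0,1]$, the iterates started from $\nu_0=(\frac12+\delta,c_0-\delta,\frac12-c_0)$ satisfy*

$$
\nu_j(\{\mathsf c\})\le c_0\,(1-\eta\vartheta\delta/2)^j .
$$

An arbitrarily small initial error thus removes the mode at $\mathsf c$. The reason is that the flow restores this atom mainly from observations far above the horizontal axis. Those observations come almost entirely from $\mathsf p_\pm$. Overestimating the mass of $\mathsf p_\pm$ therefore lowers the mass assigned to $\mathsf c$, and this in turn sustains the overestimate. The proof is in Appendix D.

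## 7 Discussion

Self-consistent training aims only at a marginal distribution, but its reliability depends on the coupling. Under A1, the Brownian bridge iteration converges for all priors in all product dimensions exactly when it performs posterior sampling.

These are worst-case statements about exact population iterations. The proof gives no bound on the number $n$ of blocks, and the instability may be slow. It does not decide convergence from a specific initialization such as $\nu_0=\mu$, and regularization or early stopping may still give useful estimates. For $\varepsilon=0$, we prove failure only for Gaussian denoising with an atomic prior. Channels outside A1, and samplers whose diffusion coefficient differs from that of the training bridge, remain to be classified.

## Organization of the appendix

Appendix A collects estimates on the augmented and Markovian drifts. Appendices B, C and D prove Propositions 2, 3 and 4. In Appendices A–C, we assume A1 and $\varepsilon>0$, and the ambient dimension is any multiple of $d$. Constants $C$ may change from line to line.

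## A Basic estimates

Set

$$
G_t=\big(tI+\varepsilon(1-t)N^{-1}\big)^{-1},\quad A_t=G_t(I-\varepsilon N^{-1}),\quad \tilde g(x,y)=g(x,y)-\langle x,y\rangle/\varepsilon .
$$

Both matrices are bounded on $[0,1]$. Completing the square in the definition of $h_t$ gives

$$
h_t(x,z)=c_t\,e^{(|x|^2+\langle z,A_tz\rangle)/(2\varepsilon)}\;\mathbb E\,e^{\tilde g(x,G_tz+\zeta_t)},\qquad \zeta_t\sim\mathrm N(0,\varepsilon(1-t)G_t),
$$

where $c_t$ depends only on $t$. Since $\tilde g$ is Lipschitz in $y$, we have

$$
\beta_t(x,z)=A_tz+u_t(x,z),
$$

with $u$ continuous for $t<1$ and uniformly bounded for bounded $x$. For $a,c$ in a bounded set, we also obtain

$$
\frac{q_t(c,z)}{q_t(a,z)}=\exp\Big(\frac{|z-a|^2-|z-c|^2}{2\varepsilon t}+O(1+|z|)\Big),
\tag{8}
$$

uniformly in $t\in(0,1)$.

For compactly supported $\nu$, it follows that $b_t^\nu(z)=A_tz+u_t^\nu(z)$ with $u^\nu$ bounded. For any bounded Borel field $v$, Girsanov's theorem gives a unique law for the diffusion with drift $A_tz+v_t(z)$ and noise $\sqrt\varepsilon\,dB_t$. We write $\mathbb E_z^v$ for its expectation from $z$. For bounded $z$, Grönwall's lemma gives

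$$
|Z_t-z|\le C\big(t+\sup_{s\le t}|B_s|\big).
\tag{9}
$$

Let $\mathsf F_\kappa$ be the space of Borel functions with $\|f\|_\kappa=\sup_y e^{-\kappa|y|}|f(y)|<\infty$. The next lemma is a standard perturbation estimate.

**Lemma 5.** *For bounded $v$ and $f\in\mathsf F_\kappa$, there is a function $F^v(t,z)$ with $F^v(0,z)=\mathbb E^v_zf(Z_1)$ whose spatial gradient is jointly continuous for $t<1$, and*

$$
|F^v(t,z)|+\sqrt{1-t}\,|\nabla F^v(t,z)|\le C\|f\|_\kappa e^{C|z|}.
\tag{10}
$$

*The constant depends on $v$ only through a bound on $\|v\|_\infty$. For every bounded $v'$,*

$$
\mathbb E_z^{v'}f(Z_1)-\mathbb E_z^vf(Z_1)=\int_0^1\mathbb E_z^{v'}\big\langle (v'_t-v_t)(Z_t),\nabla F^v(t,Z_t)\big\rangle\,dt .
\tag{11}
$$

*For each closed ball $\Omega$, the map $(v,f)\mapsto F^v(0,\cdot)\in C^1(\Omega)$ is analytic.*

*Proof.* Let $P_{t,s}$ be the Gaussian transition kernel for $v=0$. Its covariance is comparable to $(s-t)I$. Put $\alpha=\sup_t\|A_t\|$ and $W_t(z)=\exp(\kappa e^{\alpha(1-t)}|z|)$. Differentiating the Gaussian density shows that, if $|f|\le W_s$, then

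$$
|P_{t,s}f|+\sqrt{s-t}\,|\nabla P_{t,s}f|\le CW_t .
$$

Define $F_0(t)=P_{t,1}f$ and $F_{i+1}(t)=\int_t^1P_{t,s}\langle v_s,\nabla F_i(s)\rangle\,ds$. Induction with the beta integral gives

$$
|\nabla F_i(t)|\le C^{i+1}\|v\|_\infty^i\|f\|_\kappa\frac{(1-t)^{(i-1)/2}}{\Gamma((i+1)/2)}\,W_t .
$$

These gradients are continuous for $t<1$, because the kernels are smooth off the time diagonal and their singularities are integrable. Thus $F^v=\sum_iF_i$ has the stated regularity and satisfies (10). Each $F_i$ is a bounded multilinear expression in $(v,\ldots,v,f)$, which proves analyticity.

Apply Itô's formula to the Gaussian propagators in $F^v(t)=P_{t,1}f+\int_t^1P_{t,s}\langle v_s,\nabla F^v(s)\rangle ds$, and use stochastic Fubini. Under $\mathbb E_z^0$ this gives

$$
f(Z_1)=F^v(0,z)-\int_0^1\langle v_t,\nabla F^v\rangle\,dt+\sqrt\varepsilon\int_0^1\langle\nabla F^v,dB_t\rangle .
$$

Now change the drift to $v'$. The resulting martingale is bounded in $L^2$, by the same identity at times $t<1$ and (9)–(10). Taking expectations with $v'=v$ identifies $F^v(0,z)$. General $v'$ gives (11). ∎

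Fix a closed ball $\Omega$ and $\kappa>\sup_{x\in\Omega,y}|\nabla_yg(x,y)|$. Let $\mathsf B$ be the Banach space of signed densities with norm $\|\rho\|=\|\rho/\varphi_N\|_\kappa$. The map $x\mapsto K(x,\cdot)$ is continuous from $\Omega$ to $\mathsf B$. Hence $\|\delta K\|\le C\|\delta\|_{\rm TV}$ for signed measures $\delta$ on $\Omega$, and $\nu\mapsto\nu K$ is continuous from $\mathcal P(\Omega)$ to $\mathsf B$. By (3),

$$
(\rho R_\nu)(dz)=M_\nu(\rho/\nu K)(z)\,\nu(dz).
\tag{12}
$$

**Lemma 6.** *(i) The functions $M_\nu(\rho/\nu K)$, for $\nu\in\mathcal P(\Omega)$ and $\|\rho\|\le1$, are uniformly bounded and uniformly Lipschitz on $\Omega$. As elements of $C(\Omega)$, they depend continuously on $\nu$, uniformly over $\|\rho\|\le1$.*

*(ii) For all $\nu,\nu'\in\mathcal P(\Omega)$,*

$$
\|\rho R_\nu-\rho R_{\nu'}\|_{\rm TV}\le C\|\rho\|\,\|\nu-\nu'\|_{\rm TV}.
$$

*Proof.* Since $\nu K\ge C^{-1}\varphi_Ne^{-\kappa|y|}$, we have

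$$
\|\rho/\nu K\|_{4\kappa}\le C\|\rho\|,\qquad \|\rho/\nu K-\rho/\nu'K\|_{4\kappa}\le C\|\rho\|\,\|(\nu-\nu')K\|.
\tag{13}
$$

The uniform bounds in (i) follow from (10). If $\nu_i\to\nu$ weakly, then $u^{\nu_i}\to u^\nu$ pointwise and boundedly for $0<t<1$. Use (11) with $v'=u^\nu$ and $v=u^{\nu_i}$, together with (13). Dominated convergence gives convergence at each $z$, uniformly in $\rho$. The Lipschitz bound makes it uniform in $z$.

For (ii), the definition of the Markovian drift gives

$$
(\nu'q_t)(z)\,(b_t^{\nu'}-b_t^\nu)(z)=\int\big(u_t(x,z)-u_t^\nu(z)\big)q_t(x,z)\,(\nu'-\nu)(dx).
$$

The diffusion with drift $b^{\nu'}$ started from $\nu'$ has marginals $\nu'q_t$. The densities $q_t(x,\cdot)$ have exponential moments of every order, uniformly in $t$ and $x\in\Omega$. Integrating the absolute value of (11) against $\nu'$ therefore yields

$$
\int|M_\nu f-M_{\nu'}f|\,d\nu'\le C\|f\|_{4\kappa}\|\nu-\nu'\|_{\rm TV}.
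$$

Combining this with (10), (12) and (13) proves (ii). ∎

Lemma 6 shows that $k_\nu(x,z)$ is weakly continuous in $\nu$ on each ball. By A1 and Lemma 5, the functions $\partial_x^\alpha k_\nu$ and $\nabla_z\partial_x^\alpha k_\nu$ are jointly continuous for $|\alpha|\le2$. For a product prior, the drift (2) separates over the factors, so

$$
k_{\nu\otimes\nu'}\big((x,x'),(z,z')\big)=k_\nu(x,z)\,k_{\nu'}(x',z').
\tag{14}
$$

## B Proof of Proposition 2

We first compute the effect of a light atom.

**Lemma 7.** *Let $\nu$ be finitely supported, let $c\notin\operatorname{supp}\nu$, and put $\nu^r=(1-e^{-r})\nu+e^{-r}\delta_c$. For $|\alpha|\le2$, the functions $r\,\partial_x^\alpha(k_{\nu^r}-k_\nu)$ are locally uniformly bounded as $r\to\infty$.*

*Suppose that $z$ has a unique nearest atom $a$ of $\nu$, and that $\ell(z)=|z-a|^2-|z-c|^2>0$. Then*

$$
2\varepsilon r\,\partial_x^\alpha(k_{\nu^r}-k_\nu)(x,z)\longrightarrow \ell(z)\big\langle\beta_0(c,z)-\beta_0(a,z),\nabla_z\partial_x^\alpha k_\nu(x,z)\big\rangle .
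$$

*Proof.* Replacing $\nu^rK$ by $\nu K$ in (6) costs $O(e^{-r})$, also after differentiation in $x$. Put $f=\partial_x^\alpha K(x,\cdot)/\nu K$ and $F=F^{u^\nu}$. Let $s^r_t(z)$ be the posterior weight of $c$ given $Z_t=z$, under the prior $\nu^r$. Then

$$
b^{\nu^r}_t-b_t^\nu=s_t^r\big(\beta_t(c,\cdot)-b_t^\nu\big),
$$

and the factor in parentheses is bounded. By (11), it remains to study

$$
r\int_0^1\mathbb E_z^{u^{\nu^r}}\Big[s^r_t(Z_t)\big\langle\beta_t(c,Z_t)-b_t^\nu(Z_t),\nabla F(t,Z_t)\big\rangle\Big]dt .
\tag{15}
$$

Let $(x,z)$ range over a bounded set, and let $T\ge1$ be a large constant. By (9), the event $|Z_t-z|\le r^{1/4}\sqrt t$ fails with probability at most $Ce^{-\sqrt r/C}$. On this event, for $t\ge T/r$, equation (8) gives

$$
s_t^r(Z_t)\le C\exp(-r+Cr/T+Cr^{3/4})\le e^{-r/2}
$$

once $T$ and then $r$ are large. By (10) and Cauchy–Schwarz, the times $t\ge T/r$ contribute $o(1)$ to (15). The times $t\le T/r$ contribute $O(1)$. This proves the local bound.

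Now put $t=\tau/r$ with $0<\tau\le T$, enlarging $T$ so that $T>\ell(z)/(2\varepsilon)$. Then $Z_t\to z$ in probability. By (8), the posterior under $\nu$ concentrates on $a$, so $b_t^\nu(Z_t)\to\beta_0(a,z)$. The log-odds of $c$, divided by $r$, tend to $-1+\ell(z)/(2\varepsilon\tau)$. Thus, for almost every $\tau$,

$$
s_t^r(Z_t)\to\mathbf 1\{\tau<\ell(z)/(2\varepsilon)\}
$$

in probability. Continuity of $\nabla F$ and the bounds (9)–(10) allow passage to the limit in (15). ∎

Assume from now on the hypothesis of Proposition 2. Call a finitely supported prior $\nu$ *nonsingular* if $\det k_\nu[\operatorname{supp}\nu]>0$. Dirac masses are nonsingular. By (14), so are products of nonsingular priors.

Adding atoms and letting their masses tend to zero gives, for every finitely supported $\nu$,

$$
\det k_\nu[T]\ge0\quad\text{for every finite set }T\supset\operatorname{supp}\nu .
\tag{16}
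$$

**Step 1: a diagonal entry larger than one.** Let $\Lambda(x,\xi)=\log\int K(x,y)e^{\langle\xi,y\rangle}dy$. For $\nu=\delta_a$, the process (2) is an $h$-transform. Its terminal density from $z$ is proportional to $K(a,y)e^{\langle z-a,y\rangle/\varepsilon}$. Hence

$$
\log k_{\delta_a}(x,z)=\Lambda\big(x,(z-a)/\varepsilon\big)-\Lambda\big(a,(z-a)/\varepsilon\big).
\tag{17}
$$

In particular, $k_{\delta_0}(0,\cdot)=k_{\delta_0}(\cdot,0)=1$. Put $\chi=\log k_{\delta_0}$, which is additive over blocks. Taking a Schur complement in (16) gives, for distinct nonzero points $x_i$ in any product dimension,

$$
\det\big(e^{\chi(x_i,x_j)}-1\big)_{ij}\ge0.
\tag{18}
$$

Thus $\chi(x,x)\ge0$. We claim that some $x_*\in\mathbb R^d$ satisfies

$$
\lambda:=k_{\delta_0}(x_*,x_*)>1 .
$$

Suppose not, so that $\chi$ vanishes on the diagonal. Injectivity and (17) provide $x,z$ with $\omega=\chi(x,z)\ne0$. These two points are distinct and nonzero. Applying (18) to $(x,z)$ and $(z,x)$ gives

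$$
-\big(e^{\chi(x,z)+\chi(z,x)}-1\big)^2\ge0,
$$

so $\chi(z,x)=-\omega$. Now apply (18) to $(x,0,x)$, $(z,x,0)$ and $(0,z,z)$. The matrix has zero diagonal, entries $e^\omega-1$ above it, and entries $e^{-\omega}-1$ below it. Its determinant is

$$
(e^\omega-1)(e^{-\omega}-1)(e^\omega+e^{-\omega}-2)<0,
$$

a contradiction. We write $x_*^l$ for the vector made of $l$ copies of $x_*$.

**Step 2: all principal minors are nonnegative.** Let $\nu$ be nonsingular with support $S$, and let $T$ be any finite set. Apply (16) to $\nu\otimes\delta_0^{\otimes l}$ and the set $(S\times\{0\})\cup(T\times\{x_*^l\})$. By (14), the diagonal blocks of the matrix are $k_\nu[S]$ and $\lambda^lk_\nu[T]$. The other two blocks do not depend on $l$. Divide the determinant by $\lambda^{l|T|}$ and let $l\to\infty$. Since $\det k_\nu[S]>0$, we obtain

$$
\det k_\nu[T]\ge0.
\tag{19}
$$

**Step 3: the mixed Hessian is symmetric.** Fix a nonsingular $\nu$ and a point $x$, and put $m=m_\nu(x)$. Continuity of the mixed derivatives gives

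$$
n\log\frac{k_\nu(x+u/\sqrt n,\,x+v/\sqrt n)\,k_\nu(x,x)}{k_\nu(x+u/\sqrt n,\,x)\,k_\nu(x,\,x+v/\sqrt n)}\longrightarrow\langle u,mv\rangle .
$$

Apply (19) to $\nu^{\otimes2n}$, taking as the $i$th point $n$ copies of $x+u_i/\sqrt n$ followed by $n$ copies of $x+u_i'/\sqrt n$. Positive row and column factors do not change the sign of a determinant. In the limit,

$$
\det\Big(\exp\big(\langle u_i,mu_j\rangle+\langle u_i',mu_j'\rangle\big)\Big)_{ij}\ge0.
\tag{20}
$$

Suppose that $m$ is not symmetric, say $m_{12}>m_{21}$. In the first coordinate plane, take

$$
u_i=s\big(\cos(2\pi i/p),\sin(2\pi i/p)\big),\qquad i\in\mathbb Z/p\mathbb Z,
$$

and let $u_i'$ be the rotation of $u_i$ by a right angle. With $\phi=2\pi(j-i)/p$, the exponent in (20) is

$$
s^2\big[(m_{11}+m_{22})\cos\phi+(m_{12}-m_{21})\sin\phi\big]=s^2\varrho\cos(\phi-\phi_0)
$$

for some $\varrho>0$ and $\phi_0\in(0,\pi)$.

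The interval $(\pi/\phi_0,3\pi/\phi_0)$ has length greater than two, so we can choose an even integer $p$ in it. Then $|\phi_0-2\pi/p|<\pi/p$, and row $i$ has its unique largest entry at $j=i+1$. As $s\to\infty$, the determinant is dominated by this $p$-cycle, whose sign is negative. This contradicts (20). Hence $m_\nu(x)$ is symmetric.

**Step 4: perturbing the mixed Hessian.** Let $\nu$ be nonsingular and let $a$ be one of its atoms. Let $O$ be a bounded open subset of the open Voronoi cell of $a$. For $c\ne a$, define on $O$

$$
\Delta(x)=\beta_0(c,x)-\beta_0(a,x),\qquad V(x)=m_\nu(x)\Delta(x).
$$

Let $\bar\nu=\nu\otimes\delta_0^{\otimes l}$. Form $\bar\nu^r$ by adding the atom $(c,x_*^l)$ as in Lemma 7. As $r\to\infty$,

$$
\det k_{\bar\nu^r}[\operatorname{supp}\bar\nu^r]\longrightarrow\det k_\nu[\operatorname{supp}\nu]\,\big(\lambda^lk_\nu(c,c)-C_0\big),
$$

where $C_0$ does not depend on $l$. Thus $\bar\nu^r$ is nonsingular when $l$, and then $r$, are large. The nearest atom of $\bar\nu$ to $(x,x_*^l)$ is $(a,0)$. For large $l$, we also have

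$$
\ell_l(x)=|x-a|^2-|x-c|^2+l|x_*|^2>0\quad\text{on }O .
$$

Put $\psi^r(x,z)=\log k_{\bar\nu^r}((x,x_*^l),(z,x_*^l))$. Evaluating derivatives at $z=x$, let $\omega^r$ be its gradient in $x$, $H^r$ its Hessian in $x$, and $m^r$ its mixed Hessian. Define $\omega$ and $H$ in the same way from $\log k_\nu$. The chain rule gives

$$
m^r=D\omega^r-H^r,\qquad m_\nu=D\omega-H .
$$

By Lemma 7 and (14),

$$
2\varepsilon r(\omega^r-\omega)\to\ell_lV,\qquad 2\varepsilon r(H^r-H)\to\ell_lH_1,
$$

pointwise and boundedly on $O$. Here $H_1(x)=\langle\Delta(x),\nabla_z\rangle\nabla_x^2\log k_\nu(x,z)|_{z=x}$ does not depend on $l$. Since $\nabla\ell_l=2(c-a)$, we get, in the sense of distributions on $O$,

$$
2\varepsilon r(m^r-m_\nu)\longrightarrow2V(c-a)^\top+\ell_l\,(DV-H_1).
\tag{21}
$$

We will use the following consequence twice.

> $(\ast)$ Let $E$ be a linear space of matrices. Suppose that, for all large $l$ and then all large $r$, the function $m^r-m_\nu$ takes values in $E$. Then $V(x)(c-a)^\top\in E$ for every $x\in O$.

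Indeed, subtracting (21) for two consecutive values of $l$ shows that $DV-H_1$ is an $E$-valued distribution. Hence so is $V(c-a)^\top$, which is continuous.

The matrix $m^r(x)$ is a principal block of $m_{\bar\nu^r}(x,x_*^l)$. By Step 3, $(\ast)$ applies with $E$ the symmetric matrices. Therefore $V(x)$ is a scalar multiple of $c-a$.

**Step 5: the multiple is zero.** Take two choices $(\nu,a,c,x)$ and $(\nu',a',c',x')$ as in Step 4, and apply that step to $\nu\otimes\nu'$. The mixed Hessian is block diagonal and the augmented drift separates. Thus $(V(x),V'(x'))$ is a scalar multiple of $(c-a,c'-a')$. The multiple is therefore the same constant $\theta$ for all choices.

Subtracting the identities for two values of $c$ gives

$$
m_\nu(x)\big(\beta_0(c,x)-\beta_0(c',x)\big)=\theta(c-c')
\tag{22}
$$

for every nonsingular $\nu$ and all $c,c'$. This holds on the open Voronoi cells, and hence for all $x$ by continuity.

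Suppose that $\theta\ne0$. By (22), the vectors $\beta_0(c,x)-\beta_0(c',x)$ span the whole space. They do not depend on $\nu$, so (22) shows that $m_\nu(x)$ is the same for all nonsingular priors of a given dimension. In Step 4, this gives $m_{\bar\nu^r}=m_{\bar\nu}$, and hence $m^r=m_\nu$. Applying $(\ast)$ with $E=\{0\}$ yields $V=0$, a contradiction. Thus $\theta=0$.

**Step 6: the channel has product form.** Work in $\mathbb R^d$ and put $\Delta=\beta_0(c,x)-\beta_0(0,x)$. By (22) and symmetry, $\Delta^\top m_{\delta_a}(x)=0$ for every $a$. By (17), this says that $\xi\mapsto\langle\Delta,\nabla_x\Lambda(x,\xi)\rangle$ is constant. It vanishes at $\xi=0$. Thus $\Delta$ is orthogonal to

$$
U(x)=\operatorname{span}\{\nabla_x\Lambda(x,\xi):\xi\in\mathbb R^d\}.
$$

We claim that $U(x)=\mathbb R^d$ on a nonempty open set. Choose a point where $\dim U$ takes its maximal value $p$. Nearby, $U$ is spanned by $p$ fixed independent gradients $\nabla_x\Lambda(\cdot,\xi_i)$. If $p<d$, the implicit function theorem gives a nonconstant $C^1$ curve in a common level set of these $p$ functions. Its tangent is orthogonal to $U$, so every $\Lambda(\cdot,\xi)$ is constant along it. This contradicts injectivity and proves the claim.

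Hence $\beta_0(c,z)=\beta_0(0,z)$ for all $c$ and all $z$ in some open ball. By the definition of $h_t$,

$$
h_0(c,z)=e^{(|c|^2-|z|^2)/(2\varepsilon)}\int K(c,y)\,e^{\langle z-c,y\rangle/\varepsilon}\,dy .
$$

The Laplace transforms of $K(c,y)e^{-\langle c,y\rangle/\varepsilon}$ and $K(0,y)$ are therefore proportional on a ball. By uniqueness of Laplace transforms, the two functions are proportional. This is (5). ∎

## C Proof of Proposition 3

Fix a closed ball $\Omega\supset\operatorname{supp}\nu^\circ$, and let $\mathsf B$ be as in Appendix A.

**Step 1: a smooth unstable prior.** For $\nu\in\mathcal P(\Omega)$, define an operator on $\mathsf B$ by

$$
\mathcal A_\nu\rho=\rho R_\nu K=\int M_\nu(\rho/\nu K)(z)\,K(z,\cdot)\,\nu(dz).
$$

It is compact, because $\{K(z,\cdot):z\in\Omega\}$ is compact and the scalar factors are bounded for $\|\rho\|\le1$. By Lemma 6(i), the integrands are uniformly equicontinuous in $z$ and depend continuously on $\nu$, uniformly over $\|\rho\|\le1$. Hence $\nu\mapsto\mathcal A_\nu$ is continuous from the weak topology to the operator norm.

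The matrix $L$ associated with $\nu^\circ$ has negative determinant. It therefore has a real left eigenvector $a$ with a negative eigenvalue. Put $\rho=\sum_ia_iK(x_i,\cdot)$, where the $x_i$ are the atoms of $\nu^\circ$. Then $\rho R_{\nu^\circ}$ has weights $aL\ne0$. So $\rho$ is nonzero, and it is an eigenvector of $\mathcal A_{\nu^\circ}$ with the same eigenvalue.

An isolated eigenvalue of finite multiplicity persists, up to a small displacement, under perturbations that are small in operator norm (Kato, 1976, Chapter IV). Choose a smooth $\nu^\star\in\mathcal D(\Omega)$ weakly close enough to $\nu^\circ$ that $\mathcal A_{\nu^\star}$ has an eigenvalue with negative real part. This choice does not depend on $\eta$. Set $\mu=\nu^\star K$ and fix $\eta\in(0,1]$.

The operator $T=I-\eta\mathcal A_{\nu^\star}$ has an eigenvalue outside the unit disc, and its spectrum can accumulate only at $1$. Split the spectrum along a circle of radius greater than one that leaves this eigenvalue outside. We obtain a real invariant decomposition $\mathsf B=E_u\oplus E_s$ with $0<\dim E_u<\infty$. In a suitable equivalent norm, $\|\rho\|=\max(\|\rho_u\|,\|\rho_s\|)$ and

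$$
\|T\rho_u\|\ge\lambda_u\|\rho_u\|,\qquad \|T\rho_s\|\le\lambda_s\|\rho_s\|,\qquad 1<\lambda_s<\lambda_u .
$$

Every $\rho\in E_u$ has integral zero, since $\int\rho=(1-\eta)^j\int T^{-j}\rho\to0$. The operator $\mathcal A_{\nu^\star}$ is invertible on $E_u$. Take a nonzero $\rho'\in E_u$ and put $e=\rho'R_{\nu^\star}$. By (12), $e$ is a continuous function on $\Omega$. It satisfies

$$
\int e=0,\qquad eK\in E_u\setminus\{0\}.
$$

**Step 2: two orbits cannot both stay close.** We show that $\nu^\star$ has a closed weak neighborhood $\mathcal V$ with the following property: two orbits whose initial difference is a nonzero multiple of $e$ cannot both remain in $\mathcal V$ forever.

For $\nu,\nu'\in\mathcal V$, put $\delta=\nu-\nu'$ and $\rho=\delta K$. Let $\delta^+$ and $\rho^+$ be the corresponding differences after one round. By (4),

$$
\delta^+=\delta-\eta\rho R_\nu-\eta(\nu'K-\mu)(R_\nu-R_{\nu'}).
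$$

As $\mathcal V$ shrinks, $\|\nu'K-\mu\|$ and $\|\mathcal A_\nu-\mathcal A_{\nu^\star}\|$ tend to zero. By Lemma 6(ii), for any $\tau>0$ we can choose $\mathcal V$ so that

$$
\|\delta^+\|_{\rm TV}\le(1+\tau)\|\delta\|_{\rm TV}+C\|\rho\|,\qquad \|\rho^+-T\rho\|\le\tau\big(\|\rho\|+\|\delta\|_{\rm TV}\big),
$$

with $C$ independent of $\tau$.

Consider the cone $\|\rho_u\|\ge\max(\|\rho_s\|,\gamma\|\delta\|_{\rm TV})$. Choose $\gamma>0$ small enough that it contains $e$ and that $1+\gamma C<\lambda_u$. Writing $\tau'=\tau(1+1/\gamma)$, we have on this cone

$$
\begin{aligned}
\|\rho_u^+\|&\ge(\lambda_u-\tau')\|\rho_u\|,\\
\|\rho_s^+\|&\le(\lambda_s+\tau')\|\rho_u\|,\\
\gamma\|\delta^+\|_{\rm TV}&\le(1+\tau+\gamma C)\|\rho_u\|.
\end{aligned}
$$

For small $\tau$, the cone is invariant and $\|\rho_u\|$ grows geometrically while both orbits remain in $\mathcal V$. But $\{\nu K:\nu\in\mathcal P(\Omega)\}$ is bounded in $\mathsf B$. This proves the property.

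**Step 3: images of open sets have interior.** For $p\in\mathcal D(\Omega)$, equation (12) gives

$$
\Psi(p)=p\,\big(1-\eta+\eta Q(p)\big),\qquad Q(p)=M_p(\mu/pK)>0.
$$

Thus $\Psi$ maps $\mathcal D(\Omega)$ into itself.

Both $u^p$ and $\mu/pK$ have denominators that are integrals of $p$ against positive kernels. Under a perturbation of $p$ of uniform norm less than $\frac12\min p$, their reciprocals expand in uniformly convergent geometric series. By Lemma 5, $Q$ is therefore analytic with values in $C^1(\Omega)$.

The embedding $C^1(\Omega)\subset C(\Omega)$ is compact. Hence $D\Psi(p)$ is an invertible multiplication operator plus a compact operator. It preserves the codimension-one subspace of functions with integral zero, and is Fredholm of index zero on that subspace.

At $p=\nu^\star$, equation (4) gives $D\Psi(\nu^\star)\delta=\delta-\eta\,\delta KR_{\nu^\star}$. If $\delta\ne0$ has integral zero, strict positivity of $K$ implies

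$$
\|\delta KR_{\nu^\star}\|_{\rm TV}\le\|\delta K\|_{\rm TV}<\|\delta\|_{\rm TV}.
$$

So $D\Psi(\nu^\star)$ is injective, and hence invertible, on this subspace.

The analytic Fredholm theorem states that an analytic family of index-zero Fredholm operators on an interval, if invertible at one point, is invertible off a discrete set. Apply it along segments starting at $\nu^\star$. It follows that $D\Psi$ is invertible on a dense subset of $\mathcal D(\Omega)$. By the inverse function theorem, the image under $\Psi$ of every nonempty open set has nonempty interior. By induction, the same holds for every $\Psi^j$.

**Step 4: Baire's theorem.** The sets

$$
\mathcal S_J=\{p\in\mathcal D(\Omega):\Psi^j(p)\in\mathcal V\text{ for all }j\ge J\}
$$

are closed. Suppose that one of them has nonempty interior. By Step 3, its image under $\Psi^J$ contains two densities that differ by a nonzero multiple of $e$. Both of their orbits remain in $\mathcal V$, contradicting Step 2.

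Each $\mathcal S_J$ is therefore nowhere dense. The complement of $\bigcup_J\mathcal S_J$ is a dense $G_\delta$ set, and every orbit started there lies outside $\mathcal V$ infinitely often. ∎

## D A study of the deterministic case

We prove Proposition 4. The interpolant is $X+t\xi$. With $\hat x_t(z)=\mathbb E[X\mid X+t\xi=z]$, the flow is

$$
\frac{dz}{dt}=\frac{z-\hat x_t(z)}{t}.
$$

In backward time $\tau=-\log t$, it reads $dz/d\tau=\hat x-z$. A closed convex set is therefore backward invariant if $\hat x_t$ maps it into its interior.

Start the backward flow from $Y\sim\nu K$. Its position at time $t$ has the law of $X+t\xi$, and its expected length is at most $\mathbb E|\xi|$. It thus converges almost surely, and the limit has law $\nu$.

For $i,i'\in\{\mathsf p,\mathsf c,\mathsf b\}$, let $L_{ii'}$ be the probability that a noisy observation of an atom of class $i$ is restored to class $i'$. Reflection symmetry is preserved by the iteration, and

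$$
wL=w,\qquad w^+=w-\eta(w-w^\star)L .
$$

All estimates below are uniform over $w_{\mathsf p},w_{\mathsf b}\in[0.49,0.51]$ with $w_{\mathsf c}>0$. Put

$$
\alpha_1=L_{\mathsf{pp}}-L_{\mathsf{bp}},\quad \alpha_2=L_{\mathsf{cp}}-L_{\mathsf{bp}},\quad \gamma_1=L_{\mathsf{pc}}-L_{\mathsf{bc}},\quad \gamma_2=L_{\mathsf{cc}}-L_{\mathsf{bc}} .
$$

**Lemma 8.** *There is an absolute constant $\alpha_0\in(0,1]$ such that $\alpha_1\ge\alpha_2\ge\alpha_0$.*

*Proof.* The half-plane $z_1\ge0$ is invariant. Write $\hat x^{(1)},\hat x^{(2)}$ for the coordinates of $\hat x_t$. Every atom satisfies $x_1x_2=0$. On this half-plane, the off-diagonal entries of $D\hat x_t$ are therefore

$$
t^{-2}\operatorname{Cov}(X_1,X_2\mid z)=-t^{-2}\hat x^{(1)}\hat x^{(2)}\ge0 .
$$

By Kamke's comparison theorem, a flow on a convex domain whose Jacobian has nonnegative off-diagonal entries preserves the coordinatewise order (Smith, 1995). Hence, up to a null set, the observations restored to $\mathsf p_\pm$ form an increasing set in $(|y_1|,y_2)$. Since $(|4+\xi_1|,\xi_2)$ stochastically dominates $(|\xi_1|,\xi_2-1)$, we get $\alpha_1\ge\alpha_2$.

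We next identify two invariant sets.

- On $[3,5]\times[-1,1]$, the squared distances to $\mathsf b$, $\mathsf c$ and $\mathsf p_-$ exceed the squared distance to $\mathsf p_+$ by at least $8$, $7$ and $48$. For $t\le1$, their total posterior weight is below $0.05$. Thus $|\hat x_t-\mathsf p_+|\le0.4$, and this box is backward invariant.
- On the cone $\{z_2+2|z_1|\le0\}$, we have $|z-\mathsf p_\pm|^2-|z-\mathsf b|^2\ge12$. The posterior weight of $\mathsf p_\pm$ is below $0.01$, so $\hat x^{(2)}+2|\hat x^{(1)}|\le-0.99+0.08<0$. This cone is backward invariant, and it contains neither of $\mathsf p_\pm$.

For almost every $y_1\in[3,4]$, the values of $y_2$ restored to $\mathsf p_+$ therefore form a half-line with endpoint in $[-8,-1]$. Raising the mean of $y_2$ from $-2$ to $-1$ increases the probability of this half-line by an absolute constant. All other values of $y_1$ contribute nonnegatively to $\alpha_2$. ∎

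**Lemma 9.** *As $w_{\mathsf c}\to0$, we have $\gamma_2=o(w_{\mathsf c})$ and, eventually, $\gamma_1\ge w_{\mathsf c}$.*

*Proof.* Let $Y\sim\nu K$, and let $\mathcal E$ be the event that $Y$ is restored to $\mathsf c$. It has probability $w_{\mathsf c}$. We first show that $Y_2\to\infty$ in probability, conditionally on $\mathcal E$.

Put $\ell=\log(1/w_{\mathsf c})$ and use the time variable $s=2\ell t^2$. Let $s_0=1/50$. For large $\ell$ and $s\le s_0$, the discs of radius $1/4$ around $\mathsf b$ and $\mathsf p_\pm$ are backward invariant. On $\mathcal E$, the position at time $s_0$ thus lies outside these discs. For fixed $\delta'>0$, the probability of lying outside them and farther than $\delta'$ from $\mathsf c$ is at most

$$
e^{-100\ell/32}+w_{\mathsf c}\,e^{-50\ell\delta'^2}=o(w_{\mathsf c}).
$$

It therefore suffices to follow forward trajectories with $z(s_0)=\mathsf c+o(1)$.

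Put $v=z_2+2$, and let $q_{\mathsf p},q_{\mathsf c}$ denote the posterior weights. Then

$$
\frac{dv}{ds}=\frac{v-q_{\mathsf c}-2q_{\mathsf p}}{2s},\qquad q_{\mathsf c}\le3\exp\Big(-\ell+\frac{\ell(2v-1)}{s}\Big).
$$

While $s\le16$, $v\le3$ and $|z_1|\le1/2$, comparison with $\mathsf b$ gives $q_{\mathsf p}\le2e^{-\ell/4}$. By Grönwall's lemma, $z_1=o(1)$ during this period, so the constraint on $z_1$ is never the first to fail.

Suppose that $v<3$ on $[s_0,16]$. Since $q_{\mathsf c}\le1$, Grönwall's lemma gives $v(1)\ge1-o(1)$. For $1\le s\le16$, the inequality $v\le0.9\sqrt s$ implies $2v-1\le s-0.2$, and hence $q_{\mathsf c}=o(1)$. Whenever this inequality holds,

$$
\frac{d}{ds}\frac{v}{\sqrt s}=-\frac{q_{\mathsf c}+2q_{\mathsf p}}{2s^{3/2}}=o(1).
$$

Thus $v(16)\ge3.6-o(1)$, a contradiction.

So $z_2$ reaches $1$ at some time $t\le\sqrt{8/\ell}$. Since $\hat x^{(2)}\le0$, the ratio $z_2/t$ is nondecreasing. Hence $Y_2\ge\sqrt{\ell/8}$, which proves the claim.

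For $i\in\{\mathsf b,\mathsf c\}$, we have

$$
L_{i\mathsf c}=w_{\mathsf c}\,\mathbb E\big[\varphi_1(Y-i)/(\nu K)(Y)\,\big|\,\mathcal E\big].
$$

Both ratios are uniformly bounded. For $\mathsf c$, this follows from $\mathsf c=\frac12\mathsf b+\frac14\mathsf p_++\frac14\mathsf p_-$ and the arithmetic–geometric mean inequality. Comparison with $\mathsf p_\pm$ also bounds both ratios by $Ce^{-Y_2}$ when $Y_2\ge0$. Therefore $L_{\mathsf{bc}}+L_{\mathsf{cc}}=o(w_{\mathsf c})$. Finally, $wL=w$ gives $w_{\mathsf p}L_{\mathsf{pc}}=(1-o(1))w_{\mathsf c}$, and $w_{\mathsf p}\le0.51$. ∎

*Proof of Proposition 4.* Let $x=w_{\mathsf p}-\frac12$ and $y=c_0-w_{\mathsf c}$. One round gives

$$
x^+=x-\eta(\alpha_1x-\alpha_2y),\qquad y^+=y+\eta(\gamma_1x-\gamma_2y).
$$

Set $\vartheta=\alpha_0/3$ and consider the region

$$
\delta\le y<c_0,\qquad \vartheta y\le x\le c_0/\alpha_0 .
$$

It contains the initial point $x=y=\delta$. Choose $c_0$ small enough that, throughout this region, $w_{\mathsf p},w_{\mathsf b}\in[0.49,0.51]$, $\gamma_1\ge w_{\mathsf c}$ and $|\gamma_2|\le\vartheta w_{\mathsf c}/2$. By Lemma 9, this choice can be made independently of $\delta$ and $\eta$. Then

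$$
\gamma_1x-\gamma_2y\ge\vartheta\delta\,w_{\mathsf c}/2.
\tag{23}
$$

We check that the region is invariant. By (23), $y^+\ge y$. Also $y^+<c_0$, because $w_{\mathsf c}^+\ge\eta L_{\mathsf{pc}}/2>0$. By Lemma 8,

$$
x^+\le(1-\eta\alpha_0)c_0/\alpha_0+\eta c_0=c_0/\alpha_0 .
$$

Finally,

$$
x^+-\vartheta y^+=(1-\eta\alpha_1-\eta\vartheta\gamma_1)(x-\vartheta y)+\eta y\,(\alpha_2-\vartheta\alpha_1-\vartheta^2\gamma_1+\vartheta\gamma_2)\ge0,
$$

since $\alpha_1+\gamma_1\le L_{\mathsf{pp}}+L_{\mathsf{pc}}\le1$ and $\alpha_2\ge3\vartheta$.

Thus (23) holds at every round. It gives $w_{\mathsf c}^+\le(1-\eta\vartheta\delta/2)\,w_{\mathsf c}$, and the proposition follows. ∎
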